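# Stochastic Composite Mirror Descent: A Short Proof of the High-Probability Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei and Tang proved that stochastic composite mirror descent attains nearly optimal rates with high probability for non-smooth convex losses, with no bound assumed on the subgradients or the iterates. We prove their theorem by one application of the Azuma–Hoeffding inequality. We track the square root of the Bregman distance and use convexity to dominate its increments by bounded random variables. A single inequality then gives both the boundedness of the iterates and the convergence rate. The result is slightly stronger than the original: it holds at all times simultaneously, has no $\log T$ factor, and allows non-monotone step sizes. We also give short proofs of the companion bounds for strongly convex objectives and for multi-pass stochastic gradient descent.

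## 1 Introduction

Stochastic gradient descent (SGD) is usually run once and without projections. A useful guarantee should therefore hold with high probability on an unbounded domain. The same is true of stochastic composite mirror descent (SCMD), which adds a non-Euclidean geometry and an explicit regularizer [3]. The difficulty is that, even for least squares, the noise grows with the iterate, while the size of the iterate depends on the past noise.

Lei and Tang [10, Theorems 3 and 4] overcame this difficulty for self-bounding losses and square-summable step sizes $\eta_t$. They showed that, with probability $1-\delta$, the first $T$ iterates have squared norm $O(\log\frac T\delta)$ and their weighted average has error $O\big((\sum_{t\le T}\eta_t)^{-1}\log^{3/2}\frac T\delta\big)$. Their proof has three stages. Firstly, pathwise estimates and a conditional variance calculation are fed into a Bernstein inequality. Secondly, a union bound over time and a splitting of the time axis bound the iterates. Thirdly, this bound is used to truncate another martingale, which gives the rate.

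In this paper, two elementary observations replace these stages. The first is that taking the square root of the Bregman distance divides the excess loss of an iterate by its distance to the minimizer. The second is that, by convexity, this quotient is at least the excess loss at a point of a *fixed* ball, where losses are bounded. The proof needs no variance estimate, preliminary bound on the iterates, stopping time or union bound.

Sections 2 and 3 describe the algorithm and its rates, with Theorem 3 as the main result. Section 4 treats generalization, Section 5 compares proofs, and Section 6 concludes. The complete proof of the main result is in Supplementary Material A–C.

## 2 Stochastic Composite Mirror Descent

We work in the setting of [10]. Let $\mathcal W$ be a Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The objective is
$$\phi(w)=F(w)+r(w),\qquad F(w)=\mathbb E_z[f(w,z)],$$
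where $f(\cdot,z)$ and $r$ are non-negative and convex, with subgradients $f'(w,z)$ and $r'(w)$. We suppose that $\sup_z f(0,z)<\infty$ and that $\phi$ has a minimizer $w^*$.

The mirror map $\Psi$ is Fréchet differentiable and, for some $\sigma_\Psi>0$,
$$D_\Psi(w,v):=\Psi(w)-\Psi(v)-\langle w-v,\nabla\Psi(v)\rangle\ge\tfrac{\sigma_\Psi}2\|w-v\|^2 .$$
Given independent copies $z_1,z_2,\dots$ of $z$ and deterministic step sizes $\eta_t>0$, SCMD starts at $w_1=0$ and sets
$$w_{t+1}=\arg\min_{w\in\mathcal W}\ \eta_t\big[\langle w-w_t,f'(w_t,z_t)\rangle+r(w)\big]+D_\Psi(w,w_t).\tag{2.1}$$
We write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$, so that $\mathbb E_t[f'(w_t,z_t)]\in\partial F(w_t)$. We abbreviate
$$D_t=D_\Psi(w^*,w_t),\qquad \Delta_t=\phi(w_t)-\phi(w^*)\ge0 .$$

## 3 Convergence Rates

Both assumptions below come from [10] and are in force throughout.

**Assumption 1.** There are $A>0$ and $B\ge0$ such that all subgradients satisfy
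$$\|f'(w,z)\|_*^2\le Af(w,z)+B,\qquad \|r'(w)\|_*^2\le Ar(w)+B .$$

**Assumption 2.** There are $\sigma_F,\sigma_r\ge0$ such that, for all $w,v$ and all subgradients,
$$F(w)-F(v)-\langle w-v,F'(v)\rangle\ge\sigma_FD_\Psi(w,v),$$
$$r(w)-r(v)-\langle w-v,r'(v)\rangle\ge\sigma_rD_\Psi(w,v).$$

Put $\sigma_\phi=\sigma_F+\sigma_r$. For general convex objectives, Assumption 2 holds automatically with $\sigma_\phi=0$.

Shifting the loss removes $B$ from the calculations. Define
$$h(w,z)=f(w,z)+r(w)+2B/A,\qquad h_t=h(\cdot,z_t).$$
Then $h\ge0$, and its subgradient $h'=f'+r'$ satisfies
$$\|h'(w,z)\|_*^2\le2A\,h(w,z).\tag{3.1}$$
Fix $H>0$ with $h(0,z)\le H$ for all $z$, and set
$$a=A/\sigma_\Psi,\qquad \Lambda=4D_1+2H/a .$$

We need two standard deterministic facts, both proved in Supplementary Material B. The first says that losses grow at most quadratically. The second is the usual one-step inequality [3, 10].

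**Lemma 1.** *For all $w,v,z$,*
$$h(w,z)\le2h(v,z)+2A\|w-v\|^2 .\tag{3.2}$$
*Consequently,*
$$h(w^*,z)\le a\Lambda\qquad\text{and}\qquad|h(w,z)-h(w^*,z)|\le a\Lambda+2A\|w-w^*\|^2 .\tag{3.3}$$

**Lemma 2.** *For $w\in\mathcal W$, let $Q_t(w)=\langle w_t-w,f'(w_t,z_t)\rangle+r(w_t)-r(w)$. Then $Q_t(w)\ge h_t(w_t)-h_t(w)$ and*
$$(1+\sigma_r\eta_t)D_\Psi(w,w_{t+1})\le D_\Psi(w,w_t)-\eta_tQ_t(w)+a\eta_t^2h_t(w_t).\tag{3.4}$$

### 3.1 Convex Objectives

Our main theorem controls the whole trajectory on one event. It is proved, with its corollary, in Supplementary Material C.

**Theorem 3.** *Suppose that $\eta_t\le\sigma_\Psi/(2A)$ and $s:=a^2\sum_{t=1}^\infty\eta_t^2<\infty$. For $\delta\in(0,1)$, let $R=2+s+8\sqrt{s\log(1/\delta)}$. With probability at least $1-\delta$,*
$$\sup_{t\ge1}\|w_t\|^2\le\frac{4\Lambda R^2}{\sigma_\Psi}\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t\big(\phi(w_t)-\phi(w^*)\big)\le4\Lambda R^3 .$$

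**Corollary 4.** *Under the same conditions, let $c=3+2s+8\sqrt s$ and $\bar w_T^{(1)}=\sum_{t\le T}\eta_tw_t/\sum_{t\le T}\eta_t$. With probability at least $1-\delta$, for all $T\ge1$ and all $w\in\mathcal W$,*
$$\|w_T\|^2\le\frac{4\Lambda c^2}{\sigma_\Psi}\log\frac2\delta,\qquad\phi(\bar w_T^{(1)})-\phi(w)\le\frac{4\Lambda c^3}{\sum_{t=1}^T\eta_t}\log^{3/2}\frac2\delta .$$

**Remark 1.** Under the additional condition $\eta_{t+1}\le\eta_t$, Theorems 3 and 4 of [10] assert, for each fixed $T$ and $w$, the bounds
$$\max_{t\le T}\|w_t\|^2\le C_2\log\frac T\delta,\qquad\phi(\bar w_T^{(1)})-\phi(w)\le\frac{2C_3D_\Psi(w,0)+C_4}{\sum_{t=1}^T\eta_t}\log^{3/2}\frac{2T}\delta ,$$
each with probability $1-\delta$. Corollary 4 gives both, with $C_2=4\Lambda c^2/\sigma_\Psi$, $C_3=0$ and $C_4=4\Lambda c^3$. (The first is trivial for $T=1$, since $w_1=0$.) As in [10], the constants depend on $w^*$. Ours are affine in $D_\Psi(w^*,0)$.

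**Remark 2.** The choice $\eta_t=\eta_1(t\log^\beta(et))^{-1/2}$ with $\beta>1$ gives the rate $O(T^{-1/2}\log^{\beta/2}T\,\log^{3/2}\frac2\delta)$. Letting $\delta\to0$ in Theorem 3 also shows that $\sup_t\|w_t\|$ and $\sum_t\eta_t\Delta_t$ are almost surely finite.

### 3.2 Strongly Convex Objectives

When $\sigma_\phi>0$, the suboptimality $\Delta_t$ itself controls the second moment of $Q_t(w^*)$. This gives a separate direct argument, presented in Supplementary Material D.

**Theorem 5.** *Let $\sigma_\phi>0$, $\kappa=a/\sigma_\phi$, $t_0\ge4\kappa$ and $\eta_t=2/(\sigma_\phi(t+t_0)+2\sigma_F)$. Let $\bar w_t^{(2)}$ be the average of $w_1,\dots,w_t$ with weights proportional to $p_k=k+t_0+1$. For $T\ge1$ and $\delta\in(0,1)$, put*
$$b=2H\big(1+6\kappa\log(eT)\big),\qquad\Gamma=\sigma_\phi(t_0+1)D_1+28\,b\log(eT/\delta).$$
*With probability at least $1-\delta$, for all $t\le T$,*
$$\|w_t-w^*\|^2\le\frac{4\Gamma}{\sigma_\phi\sigma_\Psi(t+t_0+1)},\qquad\phi(\bar w_t^{(2)})-\phi(w^*)\le\frac{8\Gamma}t .$$

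**Remark 3.** Theorem 8 of [10] requires $t_0\ge16\kappa\log(T/\delta)$ and $\delta<e^{-1/4}$, which imply $t_0\ge4\kappa$. For $t_0$ of that order, our two constants are respectively quadratic and linear in $\sigma_\phi^{-1}$, and are $O(\log(eT)\log(eT/\delta))$ in $T$ and $\delta$. These are the dependencies obtained there.

## 4 Generalization Error Bounds

Let $\mathcal W$ be the reproducing kernel Hilbert space of a kernel $K$ with $\sup_x\|K_x\|\le k_0$. For $z=(x,y)$, let $f(w,z)=\ell(\langle w,K_x\rangle,y)$. Here $\ell\ge0$ is convex in its first argument, $\sup_y\ell(0,y)<\infty$, and $|\ell'|^2\le\tilde A\ell+\tilde B$. Assumption 1 then holds with $A=\tilde Ak_0^2$ and $B=\tilde Bk_0^2$.

Write $\mathcal E$ for the risk, $\mathcal E^*$ for its infimum over all predictors, and $\mathcal E_{\mathbf z}$ for the empirical risk on an i.i.d. sample $\mathbf z$ of size $n$. Multi-pass SGD is (2.1) with $\Psi=\frac12\|\cdot\|^2$, $r=0$ and examples drawn uniformly from $\mathbf z$, so that $\phi=\mathcal E_{\mathbf z}$.

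**Assumption 3.** There are $\alpha\in(0,1]$ and $c_\alpha>0$ such that $\inf_w\{\mathcal E(w)-\mathcal E^*+\lambda\|w\|^2\}\le c_\alpha\lambda^\alpha$ for all $\lambda>0$.

**Theorem 6.** *Suppose that Assumption 3 and the step size conditions of Theorem 3 hold, and fix $N>0$. There is a constant $C$, depending on $N$ but not on $n$, $T$ or $\delta$, such that the following holds with probability at least $1-\delta$. If $\mathcal E_{\mathbf z}$ has a minimizer of norm at most $N$, then for all $T$,*
$$\mathcal E(\bar w_T^{(1)})-\mathcal E^*\le C\Big[\Big(\sum_{t=1}^T\eta_t\Big)^{-1}+n^{-\frac\alpha{1+\alpha}}\Big]\log^{3/2}\frac6\delta .$$

The proof is in Supplementary Material E.

**Remark 4.** The constant in [10, Theorem 10] also depends on the norm of the empirical minimizer, through $C_2$ and $C_4$. The parameter $N$ makes this visible. It can be chosen after seeing the sample, by a union bound over integers $N$ at levels $\delta/(N(N+1))$. Since $x^{-1}\le x^{-\alpha}$ for $x\ge1$, we recover the bound of that theorem.

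## 5 Related Work and Discussions

### 5.1 Convex Objectives

The closest work is [10], with its journal continuation on multi-pass SGD [9]. Of the proof in [10], we keep the one-step inequality, quadratic growth and the Azuma–Hoeffding inequality. We dispense with its pathwise summation bounds (Lemma 2 there), its variance analysis (Proposition C.1), its time splitting and its truncation.

Several other methods handle unbounded domains. Telgarsky [13] treats linear predictors with quadratically bounded losses. He couples the algorithm to a projected copy and shows, by induction and a union bound, that the two agree. Liu, Nguyen, Nguyen, Ene and Nguyen [11] bound a moment generating function using recursively defined weights. They obtain a factor $\log(1/\delta)$, but need noise that is sub-Gaussian with a fixed parameter, which Assumption 1 does not provide. Galli, Parletta and Paudice [4] separate the gradient noise at the optimum from a remainder, and stop the two resulting martingales when the iterates leave a ball. Our proof uses one martingale, whose increments are bounded by construction.

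The ingredients have precedents. Absorbing the squared subgradient into the loss appears in Zhang [16]. Tracking a norm instead of its square is familiar from drift analysis, for example in [15]. Scaling the noise by the running maximum of the distance to the optimum is used by Carmon and Hinder [2] and by Liu and Zhou [12], for bounded or clipped gradients. Shrinking a point towards the minimizer is a standard localization device for convex M-estimators; see van de Geer [14]. What we add is the minorant (C.2), which combines these ideas so that one bounded martingale controls both the distance and the suboptimality. We are not aware of an earlier use of it.

### 5.2 Strongly Convex Objectives

Kakade and Tewari [8] bounded conditional variances by suboptimality for Lipschitz, strongly convex losses. Harvey, Liaw and Randhawa [5] gave a short analysis of weighted averaging in the Lipschitz case. Our proof combines the observation of [8] with the weights, the pathwise norm bound and the variance cancellation of [10]. This removes the induction in [10] and the need for $t_0$ to depend on $T$ and $\delta$.

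### 5.3 Generalization Error Bounds

The error decomposition behind Theorem 6, including the use of Bernstein's inequality for the comparator, is that of [10]. The only new input is Corollary 4.

## 6 Conclusions

The high-probability theorem for SCMD with convex objectives follows from the one-step inequality, convexity and one concentration bound for bounded variables. The argument also removes the logarithmic dependence on the horizon and the monotonicity of the step sizes. We have not tried to improve the exponent $3/2$ of $\log(1/\delta)$, and we have not revisited the almost sure convergence of $D_t$, which [10] also proves.

## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

[2] Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

[3] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

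[4] L. Galli, D. A. Parletta and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

[5] N. J. A. Harvey, C. Liaw and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[7] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[8] S. M. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. *NeurIPS*, 2008.

[9] Y. Lei, T. Hu and K. Tang. Generalization performance of multi-pass stochastic gradient descent with convex loss functions. *JMLR*, 22(25):1–41, 2021.

[10] Y. Lei and K. Tang. Stochastic composite mirror descent: optimal bounds with high probabilities. *NeurIPS*, 2018.

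[11] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

[12] Z. Liu and Z. Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises: high-probability bound, in-expectation rate and initial distance adaptation. arXiv:2303.12277, 2023.

[13] M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT*, 2022.

[14] S. van de Geer. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36:614–645, 2008.

[15] H. Yu, M. J. Neely and X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.

[16] T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004.

# Supplementary Material

## A Technical Lemma

The only probabilistic tool needed for Theorem 3 is the maximal form of the Azuma–Hoeffding inequality [6, 7].

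**Lemma A.1.** *Let $X_t$ be a function of $z_1,\dots,z_t$ with $|X_t|\le c_t$, where the $c_t$ are constants and $V=\sum_{t=1}^\infty c_t^2<\infty$. With probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(\mathbb E_t[X_t]-X_t\big)\le\sqrt{2V\log(1/\delta)}\qquad\text{for all }T .$$

## B Proofs for Lemma 1 and Lemma 2

*Proof of Lemma 1.* By convexity and (3.1),
$$h(w,z)-h(v,z)\le\sqrt{2Ah(w,z)}\,\|w-v\|\le\tfrac12h(w,z)+A\|w-v\|^2,$$
which is (3.2). In particular,
$$h(w^*,z)\le2H+2A\|w^*\|^2\le2H+4aD_1=a\Lambda .$$
By $h\ge0$ and (3.2) with $v=w^*$, the difference $h(w,z)-h(w^*,z)$ lies between $-h(w^*,z)$ and $h(w^*,z)+2A\|w-w^*\|^2$. This gives (3.3). ∎

*Proof of Lemma 2.* The lower bound on $Q_t(w)$ is the convexity of $f(\cdot,z_t)$. Optimality in (2.1) gives $q\in\partial r(w_{t+1})$ with
$$\nabla\Psi(w_t)-\nabla\Psi(w_{t+1})=\eta_t\big(f'(w_t,z_t)+q\big).$$
Pairing with $w_{t+1}-w$, we get
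$$\begin{aligned}
&D_\Psi(w,w_t)-D_\Psi(w,w_{t+1})-D_\Psi(w_{t+1},w_t)=\eta_t\langle w_{t+1}-w,f'(w_t,z_t)+q\rangle\\
&\qquad\ge\eta_t\big[\langle w_{t+1}-w,f'(w_t,z_t)\rangle+r(w_{t+1})-r(w)+\sigma_rD_\Psi(w,w_{t+1})\big]\\
&\qquad\ge\eta_t\big[Q_t(w)+\langle w_{t+1}-w_t,h'(w_t,z_t)\rangle+\sigma_rD_\Psi(w,w_{t+1})\big],
\end{aligned}$$
by Assumption 2 and then the convexity of $r$ at $w_t$. Finally, the strong convexity of $\Psi$ and (3.1) give
$$\eta_t\langle w_t-w_{t+1},h'(w_t,z_t)\rangle-D_\Psi(w_{t+1},w_t)\le\frac{\eta_t^2\|h'(w_t,z_t)\|_*^2}{2\sigma_\Psi}\le a\eta_t^2h_t(w_t).$$
The last two displays yield (3.4). ∎

## C Proofs for General Convex Objectives

*Proof of Theorem 3.* Let $G_t=h_t-h_t(w^*)$ be the excess loss. It is convex and vanishes at $w^*$. For any point $u$ determined by $z_1,\dots,z_{t-1}$, we have $\mathbb E_t[G_t(u)]=\phi(u)-\phi(w^*)\ge0$.

**Take a square root.** Put $\gamma_t=\eta_t(1-a\eta_t)\in[\eta_t/2,\eta_t]$. Lemma 2 with $w=w^*$, together with $h_t(w_t)\le G_t(w_t)+a\Lambda$, gives
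$$D_{t+1}-D_t\le-\gamma_tG_t(w_t)+\Lambda a^2\eta_t^2 .$$
Let $\rho_t=\sqrt{1+D_t/\Lambda}\ge1$. Since $2\rho_t(\rho_{t+1}-\rho_t)\le\rho_{t+1}^2-\rho_t^2$,
$$2\Lambda(\rho_{t+1}-\rho_t)\le-\gamma_t\frac{G_t(w_t)}{\rho_t}+\Lambda a^2\eta_t^2 .\tag{C.1}$$

**Shrink towards the minimizer.** Let $u_t=w^*+(w_t-w^*)/\rho_t$. Convexity gives $G_t(u_t)\le G_t(w_t)/\rho_t$, and therefore
$$Y_t:=\Big(1-\frac1{\rho_t}\Big)G_t(u_t)+\frac{G_t(w_t)}{\rho_t^2}\ \le\ \frac{G_t(w_t)}{\rho_t}.\tag{C.2}$$
Since $w_t$, $\rho_t$ and $u_t$ are determined by $z_1,\dots,z_{t-1}$, we have $\mathbb E_t[Y_t]\ge\Delta_t/\rho_t^2$. Moreover,
$$2A\|u_t-w^*\|^2=\frac{2A\|w_t-w^*\|^2}{\rho_t^2}\le\frac{4aD_t}{\rho_t^2}\le4a\Lambda .$$
By (3.3), both $|G_t(u_t)|$ and $|G_t(w_t)|/\rho_t^2$ are thus at most $5a\Lambda$. Hence $|Y_t|\le10a\Lambda$ on every trajectory.

**Concentrate.** Insert (C.2) into (C.1), sum over $t$, and apply Lemma A.1 to $X_t=\gamma_tY_t$ with $c_t=10a\Lambda\eta_t$. With probability at least $1-\delta$, for all $T\ge0$,
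$$2\Lambda\rho_{T+1}+\sum_{t=1}^T\frac{\gamma_t\Delta_t}{\rho_t^2}\le2\Lambda\rho_1+\Lambda s+10\Lambda\sqrt{2s\log(1/\delta)}\le2\Lambda R,\tag{C.3}$$
where we used $\rho_1\le2$.

Both terms on the left are non-negative. The first gives $\rho_t\le R$ for all $t$, so
$$\|w_t\|^2\le2\|w^*\|^2+2\|w_t-w^*\|^2\le\frac{4(D_1+D_t)}{\sigma_\Psi}\le\frac{4\Lambda\rho_t^2}{\sigma_\Psi}\le\frac{4\Lambda R^2}{\sigma_\Psi}.$$
The second then gives $\sum_t\eta_t\Delta_t\le2R^2\sum_t\gamma_t\Delta_t/\rho_t^2\le4\Lambda R^3$. ∎

*Proof of Corollary 4.* We have $R\le c\sqrt{\log(2/\delta)}$, because $\sqrt{\log2}>2/3$. By convexity and $\phi(w)\ge\phi(w^*)$,
$$\phi(\bar w_T^{(1)})-\phi(w)\le\sum_{t\le T}\eta_t\Delta_t\Big/\sum_{t\le T}\eta_t .$$
Both claims now follow from Theorem 3. ∎

## D Proofs for Strongly Convex Objectives

*Proof of Theorem 5.* Let $t\le T$ throughout, and put $\theta_t=a\eta_t\le2\kappa/(t+t_0)\le\frac12$.

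**Deterministic bounds.** By Assumption 2, $\phi$ is $\sigma_\phi\sigma_\Psi$-strongly convex for the norm. Hence
$$A\|w_t-w^*\|^2\le2\kappa\Delta_t,\tag{D.1}$$
and the case $t=1$ gives $A\|w^*\|^2\le2\kappa H$. Lemma 2 with $w=0$ gives $D_\Psi(0,w_{t+1})\le D_\Psi(0,w_t)+\eta_tH$. Since $\sum_{k\le T}\eta_k\le2\log(eT)/\sigma_\phi$, it follows that $A\|w_t\|^2\le4\kappa H\log(eT)$. Using (3.2) with $v=0$, we conclude that
$$\max\big\{A\|w_t-w^*\|^2,\ h_t(w_t),\ h_t(w^*),\ 8\kappa H\big\}\le b.\tag{D.2}$$

**An exponential moment.** The optimality of $w^*$ gives $\mathbb E_t[h_t(w^*)]\le H$, and so $\mathbb E_t[h_t(w_t)]\le\Delta_t+H$. By convexity, $Q_t:=Q_t(w^*)$ lies between $\langle w_t-w^*,h'(w^*,z_t)\rangle$ and $\langle w_t-w^*,h'(w_t,z_t)\rangle$. Thus (3.1), (D.1) and (D.2) imply
$$\mathbb E_t[Q_t^2]\le2A\|w_t-w^*\|^2(\Delta_t+2H)\le2b\Delta_t+8\kappa H\Delta_t\le3b\Delta_t .$$
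Assumption 2 gives $\mathbb E_t[Q_t]\ge\Delta_t+\sigma_FD_t$. Therefore $X_t:=Q_t-\theta_th_t(w_t)$ satisfies
$$X_t\ge-h_t(w^*)\ge-b,\qquad\mathbb E_t[X_t]\ge\tfrac12\Delta_t+\sigma_FD_t-\theta_tH,$$
$$\mathbb E_t[X_t^2]\le6b\Delta_t+2\theta_t^2b(\Delta_t+H)\le b(7\Delta_t+\theta_tH).$$
Set $m_t=\frac14\Delta_t+\sigma_FD_t-2\theta_tH$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, every $\lambda\in[0,1/(28b)]$ satisfies
$$\mathbb E_t[e^{-\lambda X_t}]\le\exp\big(-\lambda\mathbb E_t[X_t]+\lambda^2\mathbb E_t[X_t^2]\big)\le e^{-\lambda m_t}.$$
For fixed $t$, use $\lambda_k=p_k/(28bp_t)$ at each step $k\le t$ to get $\mathbb E\exp\big(\sum_{k\le t}\lambda_k(m_k-X_k)\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{k=1}^tp_k(m_k-X_k)\le28\,b\,p_t\log(T/\delta)\qquad\text{for all }t\le T.\tag{D.3}$$

**Telescoping.** Dividing (3.4), with $w=w^*$, by the step size gives
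$$(\eta_k^{-1}+\sigma_r)D_{k+1}+\tfrac14\Delta_k\le(\eta_k^{-1}-\sigma_F)D_k+2\theta_kH+(m_k-X_k).$$
Here $\eta_k^{-1}+\sigma_r=\sigma_\phi p_{k+1}/2$ and $\eta_k^{-1}-\sigma_F=\sigma_\phi p_{k-1}/2$. Multiply by $p_k$ and sum, using $2p_k\theta_kH\le8\kappa H\le b$. On the event (D.3),
$$\frac{\sigma_\phi}2p_tp_{t+1}D_{t+1}+\frac14\sum_{k=1}^tp_k\Delta_k\le\frac{\sigma_\phi}2p_0p_1D_1+bt+28\,b\,p_t\log\frac T\delta\le p_t\Gamma .$$
The first term gives $D_t\le2\Gamma/(\sigma_\phi p_t)$ for $2\le t\le T$. This also holds for $t=1$, by the definition of $\Gamma$, and the distance bound follows. The second term gives the bound on $\phi(\bar w_t^{(2)})$, by convexity and $\sum_{k\le t}p_k\ge tp_t/2$. ∎

## E Proofs for Generalization Bounds

We use two classical inequalities, each valid with probability at least $1-\delta$.

*Rademacher bound* [1]. If every $\ell(\cdot,y)$ is $J$-Lipschitz with values in $[0,M]$ on the interval $[-k_0U,k_0U]$, then, for a universal constant $C_0$,
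$$\sup_{\|w\|\le U}\big[\mathcal E(w)-\mathcal E_{\mathbf z}(w)\big]\le C_0\,n^{-1/2}\Big(Jk_0U+M\sqrt{\log(2/\delta)}\Big).$$

*Bernstein's inequality.* The average of $n$ i.i.d. variables in $[0,M]$ with mean $m$ is at most
$$m+\sqrt{2Mm\log(1/\delta)/n}+M\log(1/\delta)/n .$$

*Proof of Theorem 6.* Put $L=\log(6/\delta)>1$ and $\bar w=\bar w_T^{(1)}$. The symbol $\lesssim$ hides constants independent of $n$, $T$ and $\delta$. Applying (3.2) to the scalar loss gives $\ell(u,y)\lesssim1+u^2$, and hence $|\ell'(u,y)|\lesssim1+|u|$. We use three events, each failing with probability at most $\delta/3$.

Firstly, condition on a sample whose empirical risk has a minimizer of norm at most $N$. Corollary 4 gives a deterministic radius $U\lesssim\sqrt L$ such that, for all $T$,
$$\|\bar w\|\le U,\qquad\mathcal E_{\mathbf z}(\bar w)-\min\mathcal E_{\mathbf z}\lesssim\Big(\sum_{t\le T}\eta_t\Big)^{-1}L^{3/2}.$$

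Secondly, the Rademacher bound with $J\lesssim\sqrt L$ and $M\lesssim L$ gives
$$\sup_{\|w\|\le U}\big[\mathcal E(w)-\mathcal E_{\mathbf z}(w)\big]\lesssim n^{-1/2}L^{3/2}.$$

Thirdly, let $\lambda=n^{-1/(1+\alpha)}$. By Assumption 3, there is a deterministic $v$ with $\mathcal E(v)-\mathcal E^*+\lambda\|v\|^2\le2c_\alpha\lambda^\alpha$. Then $\mathcal E(v)\lesssim1$ and $\sup_zf(v,z)\lesssim\lambda^{\alpha-1}$. Since $\lambda^{\alpha-1}/n=\lambda^{2\alpha}$, Bernstein's inequality gives
$$\mathcal E_{\mathbf z}(v)-\mathcal E^*\lesssim\lambda^\alpha L=n^{-\frac\alpha{1+\alpha}}L .$$

Adding the three bounds proves the theorem, because $\min\mathcal E_{\mathbf z}\le\mathcal E_{\mathbf z}(v)$ and $n^{-1/2}\le n^{-\alpha/(1+\alpha)}$. ∎
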